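# Minimax-Optimal Federated Reinforcement Learning with Low Bellman Rank and Logarithmic Communication Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider federated online reinforcement learning with general value function approximation. Logarithmic communication is known to be achievable in linear Markov decision processes, where Gram matrices and regression targets summarize the data. We show that it requires neither such summaries nor Bellman completeness. Suppose that $M$ agents each play $T$ episodes of horizon $H$, and that a class $\mathcal F$ contains the optimal action-value function and has Q-type Bellman rank, or Bellman eluder dimension, at most $d$. Our algorithm, Fed-LVE, has regret $\widetilde{\mathcal O}(d\sqrt{H^3MT})$ plus a term polylogarithmic in $T$. Given shared randomness, each agent sends and receives $\widetilde{\mathcal O}(dH+H^2)$ bits in total. The size of $\mathcal F$ is absent from the leading regret term and affects the communication only through $\log\log|\mathcal F|$. Up to logarithmic factors, the leading term is minimax optimal, and the communication is optimal when $d\ge H$. To our knowledge, the regret bound is new even for one agent, and even under linear Bellman completeness.

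## 1 Introduction

Reinforcement learning (RL) in a large Markov decision process (MDP) requires a function class that generalizes across states. The best understood model is the linear MDP (Jin et al., 2020), whose minimax regret over $T$ episodes is $\widetilde\Theta(d\sqrt{H^3T})$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023). This model assumes that the Bellman backup of every function is linear. Bellman rank (Jiang et al., 2017) and Bellman eluder dimension (Jin et al., 2021) show that learning remains possible under much weaker assumptions, although the known rates are slower.

When the data belong to many agents, we also want to pool their experience without moving their trajectories. Liang, Zhang and Xue (2026) achieved this for linear MDPs. Their algorithm, Fed-LSVI, has regret $\widetilde{\mathcal O}(\sqrt{Md^3H^4T})$ and transmits $\widetilde{\mathcal O}(M^2d^3H+Md^3H^2)$ scalars. They observed that a regression summary becomes stale whenever the next-step value function changes, so Fed-LSVI recomputes its summaries in a backward sweep over the horizon.

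That sweep works because each step has a single optimistic target whose backup is linear. This already fails under linear Bellman completeness. Algorithms for low Bellman rank instead compare all candidate value functions at once, and each candidate has its own targets. We therefore ask:

> *Does logarithmic communication suffice for optimal regret in every problem of low Bellman rank?*

There are two obstacles. First, eliminating candidates requires the average Bellman error of every member of $\mathcal F$, at an accuracy that no single agent can reach. Estimating many small means with little communication is impossible in general (Braverman et al., 2016; Dagan and Shamir, 2018). Second, existing proofs of the optimal horizon dependence use variance-weighted regression, which needs strong closure properties of the class.

We answer the question positively for Q-type Bellman rank. Once a policy is known to be $\varepsilon$-optimal, its returns are nearly unbiased observations of $Q^\star$ along its own trajectories. Each agent can therefore discard every candidate whose mean squared distance from the truth greatly exceeds $\varepsilon$. The temporal-difference errors of two survivors then differ by a variable of variance $\mathcal O(\varepsilon)$, whose mean can be estimated to accuracy $\varepsilon$ from about $1/\varepsilon$ local episodes. Only one number per step, common to all survivors, needs $1/\varepsilon^2$ episodes and has to be pooled.

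**Algorithm Design.** Fed-LVE (federated localized value elimination) combines this localization with a random batch length, which yields the optimal horizon dependence. The agents agree on hypotheses without transmitting them.

**Regret Guarantees.** Under realizability alone, the leading term is $\widetilde{\mathcal O}(d\sqrt{H^3MT})$ (Theorem 1). Thus problems of Q-type Bellman rank $d$ have the same minimax rate as $d$-dimensional linear MDPs. The guarantee also tolerates small differences between the agents' environments (Theorem 2).

**Communication Cost.** The total cost is $\widetilde{\mathcal O}(MH(d+H))$ bits (Theorem 3), and $\widetilde\Omega(MdH)$ bits are necessary (Theorem 4).

Fed-LSVI retains two advantages. It runs in polynomial time, whereas Fed-LVE enumerates $\mathcal F$. It also allows arbitrary initial states, whereas we assume a fixed initial distribution, as is standard for Bellman rank.

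## 2 Related Work

**RL with General Function Approximation.** We quote rates for per-step rewards in $[0,1]$. Under realizability, OLIVE finds an $\varepsilon$-optimal policy in $\widetilde{\mathcal O}(d^2H^5\log|\mathcal F|/\varepsilon^2)$ episodes (Jiang et al., 2017; Jin et al., 2021). Dong et al. (2020) obtained $\sqrt T$ regret for low Bellman rank by adapting the precision of elimination. Our outer loop follows these works. With Bellman completeness, GOLF has regret $\widetilde{\mathcal O}(H^2\sqrt{dT\log|\mathcal F|})$ (Jin et al., 2021), and ELEANOR has regret $\widetilde{\mathcal O}(dH^2\sqrt T)$ in the linear case (Zanette et al., 2020). Agarwal et al. (2023) and Zhao et al. (2023) reach the optimal horizon dependence under stronger closure conditions.

**Multi-Agent and Federated RL.** Dubey and Pentland (2021), Min et al. (2023) and Hsu et al. (2024) study cooperative exploration in linear MDPs. The closest work is Liang et al. (2026). Kong et al. (2021) obtain few policy switches for general classes, but their planner uses the full data set. For linear bandits with random contexts, Amani et al. (2023) show that the optimal communication is of order $Md$ up to logarithms. Theorem 4 is an episodic analogue of their lower bound.

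**Variance Reduction and Agreement.** Reference value functions are used in tabular RL by Zhang et al. (2020) and, in federated form, by Zheng et al. (2025). Correcting a local objective by one pooled statistic appears in distributed optimization (Shamir et al., 2014). Our agreement routine combines isolation by random subsets (Valiant and Vazirani, 1986) with the choice of a stable threshold used in replicable learning (Bun et al., 2023). Spending equal effort on every dyadic scale follows Luby et al. (1993).

## 3 Preliminaries

**Episodic Markov Decision Processes.** An MDP has a measurable state space, a finite action set, horizon $H$, transition kernels $\mathbb P_h$, deterministic rewards $r_h$, and a fixed initial state $x_1$. We divide the usual rewards in $[0,1]$ by $H$. Thus $r_h\in[0,1/H]$, and the value functions $V_h^\pi,Q_h^\pi,V_h^\star,Q_h^\star$ lie in $[0,1]$. The factor $H$ is restored in the definition of regret.

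**Function Classes and Bellman Errors.** Let $\mathcal F$ be a known finite set of at least two tuples $g=(g_1,\dots,g_H)$, where each $g_h(x,a)\in[0,1]$. Put $\ell=\lceil\log_2|\mathcal F|\rceil$, $g_h(x)=\max_a g_h(x,a)$ and $g_{H+1}=0$. Let $\pi_g$ be the greedy policy of $g$, with a fixed rule for ties. Along a trajectory, define
$$
G_h=\sum_{i\ge h}r_i,\qquad \delta_h^g=g_h(x_h,a_h)-r_h-g_{h+1}(x_{h+1}),\qquad \mathcal E_h(g,\pi)=\mathbb E_\pi[\delta_h^g].
$$

**Definition 1** (Jiang et al., 2017; Jin et al., 2021). The *Q-type Bellman rank* is the largest rank, over $h$, of the matrix $(\mathcal E_h(g,\pi_f))_{f,g\in\mathcal F}$. The *Bellman eluder dimension* is the largest $n$ for which there are a step $h$, a number $\epsilon'\ge1/T$, greedy policies $\pi^1,\dots,\pi^n$ of members of $\mathcal F$, and $g^1,\dots,g^n\in\mathcal F$ with
$$
\sum_{i'<i}\mathcal E_h(g^i,\pi^{i'})^2\le\epsilon'^2<\mathcal E_h(g^i,\pi^i)^2\qquad\text{for all }i\le n.
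$$

This is the dimension relative to the distributions of greedy policies, denoted $\mathcal D_{\mathcal F}$ by Jin et al. (2021).

**Assumption 1.** Some $f^\star\in\mathcal F$ satisfies $\max_h\|f_h^\star-Q_h^\star\|_\infty\le1/T$, and the Bellman eluder dimension is at most a known integer $d\ge1$.

By Lemma B.3, the dimension exceeds the rank by at most a logarithmic factor. In every $\widetilde{\mathcal O}$ bound below, $d$ may therefore be read as the rank.

**Examples.** The $[0,1]$-valued functions that are linear in $d$ known features have a $1/T$-net of size at most $(3T)^d$ in the supremum norm, as does any subset of them. Taking products of such nets gives $\ell=\widetilde{\mathcal O}(dH)$ in the first two examples.

- *Linear Bellman completeness.* Backups of linear action-value functions are linear. Bellman residuals are then linear, so the rank is at most $d$. Linear MDPs are a special case.
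- *Linear $Q^\star$ and $V^\star$* (Du et al., 2021). Keep the linear $g_h$ whose maximum over actions is linear in the state features. Then $\mathcal E_h(g,\pi)=\mathbb E_\pi[(g_h-Q_h^\star)(x_h,a_h)-(g_{h+1}-V^\star_{h+1})(x_{h+1})]$ has rank at most $2d$.
- *Low occupancy rank* (Du et al., 2021). If the laws of $(x_h,a_h)$ under greedy policies span at most $d$ dimensions, the rank is at most $d$, however nonlinear $\mathcal F$ is.

An unknown initial distribution is covered by prepending a step with one state and one action, whose value ranges over $\{0,1/T,\dots,1\}$. Its Bellman error does not depend on the policy, so that step has dimension at most one.

**Federated Reinforcement Learning.** There are $M$ agents, each playing $T\ge2$ synchronous episodes in an independent environment. They exchange messages with a server between episodes. If agent $m$ uses $\pi^{m,t}$ in episode $t$, then
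$$
\mathrm{Regret}(T)=H\sum_{m=1}^M\sum_{t=1}^T\bigl(V_{m,1}^\star(x_1)-V_{m,1}^{\pi^{m,t}}(x_1)\bigr),
$$
where the subscript $m$ refers to that agent's MDP. The communication cost counts bits on all links in both directions. Shared randomness, when used, is drawn before learning and is not charged. The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in $d,H,M,T,\ell$ and the inverse failure probability.

## 4 Algorithm Design

### 4.1 The Fed-LVE Algorithm

The algorithm has two modes: $\kappa=\ell$ uses shared randomness, and $\kappa=1$ does not. Let $p\in(0,1)$ be the failure probability and $c_0$ a sufficiently large absolute constant. The heterogeneity level $\xi$ is zero except in Section 5.2. Set
$$
L=\log\frac{12MHT}{p},\qquad \lambda=\lfloor\log_2H\rfloor+1,\qquad \gamma=\frac1{4\kappa},\qquad \zeta=\frac1T+H\xi,
$$
$$
\alpha=c_0d\lambda^2L,\quad \beta=c_0dH\lambda^2\kappa^2(\ell+L),\quad t(\varepsilon)=\Bigl\lceil\frac{\alpha}{M\varepsilon^2}+\frac{\beta}{\varepsilon}\Bigr\rceil,\quad \varepsilon_{\min}=c_0\lambda\kappa H\sqrt d\,\zeta .
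$$

**Local and Pooled Averages.** In a *batch*, all agents play the same policy for the same number of episodes. For a function $Z$ of a trajectory, $\widehat{\mathbb E}_m[Z]$ is its average over agent $m$'s episodes in the latest batch. To compute $\mathrm{Pool}(Z)$, the agents upload these averages and the server broadcasts their mean. Both uploads and broadcast are rounded to the nearest multiple of $1/T$.

**Local Scores.** Agent $m$ keeps a private score $S_m:\mathcal F\to[0,3]$, initially zero. To *impose* a criterion $c:\mathcal F\to[0,\infty)$ means to set
$$
S_m(g)\leftarrow\min\{3,\max\{S_m(g),c(g)\}\}\qquad\text{for every }g.
$$
The regression loss used for localization is
$$
\mathrm{loss}_h^g=(g_h(x_h,a_h)-G_h)^2+(g_h(x_h)-G_h)^2 .
$$

**Algorithm 1 (Fed-LVE).** Repeat the following round, stopping as soon as each agent has played $T$ episodes.

1. *Selection.* Agent 1 broadcasts $v=\max\{g_1(x_1):S_1(g)\le1\}$, rounded down to a multiple of $1/T$. Set $f=\mathrm{Announce}(\{g:g_1(x_1)\ge v\})$. The policy for the whole round is $\pi=\pi_f$.
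2. *Test.* For $\varepsilon=\frac12,\frac14,\dots$, do the following. If $\varepsilon<\varepsilon_{\min}$, commit to $\pi$ for all remaining episodes. Otherwise play a batch of $t(\varepsilon)$ episodes per agent, and exit the loop if $\mathrm{Pool}(f_1(x_1)-G_1)\ge2\varepsilon$.
3. *Localization.* For every $h$, each agent $m$ imposes
$$
\frac1{32\varepsilon}\Bigl(\widehat{\mathbb E}_m[\mathrm{loss}_h^g]-\min_{g'\in\mathcal F}\widehat{\mathbb E}_m[\mathrm{loss}_h^{g'}]\Bigr).\tag{1}
$$
Then choose the reference $\bar g=\mathrm{Announce}(\mathcal F)$.
4. *Measurement.* The server draws and broadcasts $j\in\{1,2,4,\dots,2^{\lambda-1}\}$. Each $j\ge2$ has probability $1/(2j)$, and $j=1$ has the remaining probability. Play a batch of $j\,t(\varepsilon)$ episodes per agent. Put
$$
\theta=\frac{\varepsilon}{\lambda j},\qquad s=\frac{\theta}{4\sqrt d},\qquad w=\frac1j+900\varepsilon .
$$
5. *Step search.* If $j>d$, every step is a candidate. Otherwise the candidates are the outputs of $\mathrm{Search}(y)$ for $y=\theta/2,\theta,3\theta/2,\dots,6\varepsilon$. Agent 1 broadcasts the set $\mathcal H$ of candidates $h$ with $\widehat{\mathbb E}_1[(\delta_h^{\bar g})^2]\le2w$.
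6. *Elimination.* For every $h\in\mathcal H$, compute $b_h=\mathrm{Pool}(\delta_h^{\bar g})$. Each agent $m$ imposes
$$
\frac1s\Bigl|b_h+\widehat{\mathbb E}_m[\delta_h^g-\delta_h^{\bar g}]\Bigr|.\tag{2}
$$

In (2), one pooled number serves every surviving hypothesis. This removes the need for a backward sweep.

**Searching for Steps.** $\mathrm{Search}(y)$ starts from $(h^-,h^+)=(1,H+1)$. While $h^+-h^->1$, it takes $h=\lfloor(h^-+h^+)/2\rfloor$. It sets $h^-\leftarrow h$ if $\mathrm{Pool}(f_h(x_h)-G_h)\ge y$, and $h^+\leftarrow h$ otherwise. It returns $h^-$. The searches for different $y$ run in parallel.

**Algorithm 2 ($\mathrm{Announce}(\mathcal B)$).** Agent 1 forms the sets $\mathcal L_i=\{g\in\mathcal B:S_1(g)\le1+4i\gamma\}$. If $\kappa=1$, it broadcasts the index of any member of $\mathcal L_0$. Otherwise:

1. Take fresh shared random sets $\mathcal R_{q,n}\subseteq\mathcal F$ for $1\le q\le\ell+1$ and $1\le n\le\lceil11L\rceil$. Each $g$ belongs to $\mathcal R_{q,n}$ independently with probability $2^{-q}$.
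2. Agent 1 takes the first $i\in\{0,\dots,\ell-1\}$ with $|\mathcal L_{i+1}|\le2|\mathcal L_i|$. It finds $(q,n)$ such that $\mathcal R_{q,n}\cap\mathcal L_{i+1}$ consists of one element, and that element lies in $\mathcal L_i$. It broadcasts $(i,q,n)$.
3. Agent $m$ outputs the unique $g\in\mathcal B\cap\mathcal R_{q,n}$ with $S_m(g)\le1+(4i+2)\gamma$.

## 5 Theoretical Guarantees

### 5.1 Homogeneous Setting

**Theorem 1 (Regret in the Homogeneous Setting).** *Suppose that all agents face the same MDP and that Assumption 1 holds. For either $\kappa\in\{1,\ell\}$, with probability at least $1-p$,*
$$
\mathrm{Regret}(T)\le\widetilde{\mathcal O}\Bigl(d\sqrt{H^3MT}+Md^2H^3\kappa^2\ell\Bigr).
$$

The proof is in Appendix C, and (7) gives the logarithmic factors.

The leading term cannot be improved beyond logarithms. Zhou et al. (2021) proved that, for $d$ and $H$ above an absolute constant and $N=\Omega(d^2H)$, every single-agent algorithm has expected regret $\Omega(d\sqrt{H^3N})$ over $N$ episodes on some $d$-dimensional linear MDP with a fixed initial state. One agent can simulate any federated protocol with $N=MT$.

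For linear MDPs, the leading term improves on Fed-LSVI by $\sqrt{dH}$. For $M=1$, taking $\kappa=1$ gives regret $\widetilde{\mathcal O}(d\sqrt{H^3T}+d^2H^3\log|\mathcal F|)$. The uniform mixture of the policies played is therefore $\varepsilon$-optimal, in unscaled rewards, after
$$
\widetilde{\mathcal O}\bigl(d^2H^3/\varepsilon^2+d^2H^3\log|\mathcal F|/\varepsilon\bigr)
$$
episodes. The leading term improves on OLIVE by $H^2\log|\mathcal F|$.

Under linear Bellman completeness, the regret improves on ELEANOR by $\sqrt H$. This is consistent with the lower bound of Zanette et al. (2020), whose model allows the reward noise at every step to be as large as the whole value range.

The restriction to Q-type rank is necessary. Contextual bandits have V-type rank one, yet their leading regret term must grow with $\log|\mathcal F|$ (Agarwal et al., 2012).

### 5.2 Misspecified Setting

**Definition 2 (Misspecified Setting).** There is a reference MDP satisfying Assumption 1. Each agent's MDP has the same initial state and, for a known $\xi$ and all $h,x,a$, satisfies
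$$
\|\mathbb P_{m,h}(\cdot\mid x,a)-\mathbb P_h(\cdot\mid x,a)\|_{\mathrm{TV}}\le\xi,\qquad |r_{m,h}(x,a)-r_h(x,a)|\le\xi/H .
$$

**Theorem 2 (Regret in the Misspecified Setting).** *Under Definition 2, with probability at least $1-p$,*
$$
\mathrm{Regret}(T)\le\widetilde{\mathcal O}\Bigl(d\sqrt{H^3MT}+Md^2H^3\kappa^2\ell+\kappa\sqrt d\,H^3\xi MT\Bigr).
$$

### 5.3 Communication Cost

**Theorem 3.** *On the event of Theorem 1 or 2, Fed-LVE uses $\mathcal O(dHL^2)$ sequential exchanges with the server. With $\kappa=\ell$, it communicates*
$$
\mathcal O\bigl(M(dHL^5+H^2L^3+dHL\log\ell)\bigr)=\widetilde{\mathcal O}\bigl(MH(d+H)\bigr)
$$
*bits. With $\kappa=1$, it communicates at most $\mathcal O(MdHL\ell)$ additional bits.*

The proof is in Appendix D. For linear MDPs, even the mode without shared randomness costs only $\widetilde{\mathcal O}(Md^2H^2)$ bits.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for $d\ge5$, $H\ge3$ and $T\ge dH$. Suppose that a protocol, possibly with shared randomness, communicates at most $M(c\,dH/\log T-1)$ bits in expectation on every $d$-dimensional linear MDP. Then its expected regret on one such MDP is at least $cM\sqrt{dH^3T}$.*

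The proof is in Appendix E. This regret is linear in $M$, and exceeds the leading term of Theorem 1 once $M/d$ is larger than a polylogarithmic factor. Hence Theorem 3 is optimal up to logarithms when $d\ge H$.

## 6 Conclusion

Realizability and low Q-type Bellman rank suffice for the minimax regret of linear MDPs, a $\sqrt M$ speedup, and polylogarithmic communication. The part of learning that depends on the size of the function class can be done locally, at a regret cost polylogarithmic in $T$. It remains open whether the $H^2$ communication term is needed when $H>d$, and whether arbitrary initial states can be handled at the same rates.

## References

- A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- A. Agarwal, Y. Jin, T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
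- S. Amani, T. Lattimore, A. György, L. Yang. Distributed contextual linear bandits with minimax optimal communication cost. ICML, 2023.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
- M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.
- Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.
- K. Dong, J. Peng, Y. Wang, Y. Zhou. Root-n-regret for learning in Markov decision processes with function approximation and low Bellman rank. COLT, 2020.
- S. Du et al. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.
- A. Dubey, A. Pentland. Provably efficient cooperative multi-agent reinforcement learning with function approximation. arXiv:2103.04972, 2021.
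- J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
- H.-L. Hsu, W. Wang, M. Pajic, P. Xu. Randomized exploration in cooperative multi-agent reinforcement learning. NeurIPS, 2024.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- D. Kong, R. Salakhutdinov, R. Wang, L. Yang. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203, 2021.
- Z. Liang, H. Zhang, L. Xue. Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193, 2026.
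- M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. Information Processing Letters, 1993.
- Y. Min, J. He, T. Wang, Q. Gu. Cooperative multi-agent reinforcement learning: Asynchronous communication and linear function approximation. ICML, 2023.
- O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theoretical Computer Science, 1986.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.
- Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.
- H. Zhao, J. He, Q. Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. arXiv:2311.15238, 2023.
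- Z. Zheng, H. Zhang, L. Xue. Federated Q-learning with reference-advantage decomposition: Almost optimal regret and logarithmic communication cost. ICLR, 2025.
- D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

## A Auxiliary Notation

We work under Definition 2 throughout. Expectations and values without an agent subscript refer to the reference MDP. Fix a round with hypothesis $f$ and policy $\pi=\pi_f$.

**Partial sums.** Let $\Phi_h=\mathbb E_\pi[f_h(x_h)-G_h]$ and $\Phi_{H+1}=0$. Put $\Delta=\Phi_1=f_1(x_1)-V_1^\pi(x_1)$. Since $\pi$ is greedy for $f$,
$$
\Phi_h-\Phi_{h+1}=\mathcal E_h(f,\pi).
$$

**Excess losses.** Let $Z_h^g=\mathrm{loss}_h^g-2(V_h^\pi(x_h)-G_h)^2$, $D_{H+1}(g)=0$, and
$$
D_h(g)=\mathbb E_\pi\bigl[(g_h(x_h,a_h)-V_h^\pi(x_h))^2+(g_h(x_h)-V_h^\pi(x_h))^2\bigr].
$$
The action $a_h$ is a function of $x_h$, and $\mathbb E_\pi[G_h\mid x_h]=V_h^\pi(x_h)$. The identity $(u-G)^2-(V-G)^2=(u-V)(u+V-2G)$ therefore gives
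$$
\mathbb E_\pi[Z_h^g]=D_h(g),\qquad \mathbb E_\pi[(Z_h^g)^2]\le8D_h(g).\tag{3}
$$

**Variances.** Let $\delta_h^\pi=V_h^\pi(x_h)-r_h-V_{h+1}^\pi(x_{h+1})$ and $\sigma_h^2=\mathbb E_\pi[(\delta_h^\pi)^2]$. The $\delta_h^\pi$ are martingale differences with sum $V_1^\pi(x_1)-G_1$. Hence
$$
\sum_h\sigma_h^2=\mathrm{Var}_\pi(G_1)\le\tfrac14.\tag{4}
$$

**The ideal score.** The score $S$ starts at zero and is updated at the same times as the $S_m$, with (1) and (2) replaced by
$$
\frac{D_h(g)-\min_{g'}D_h(g')}{32\varepsilon}\qquad\text{and}\qquad\frac{|b_h+\mathcal E_h(g,\pi)-\mathcal E_h(\bar g,\pi)|}{s}.
$$

**The good scale.** Suppose that $\Delta>0$. Let $I_h$ be the set of $y\in(0,\Delta]$ for which $\mathrm{Search}(y)$ returns $h$ when it is run with the exact values $\Phi$. Each comparison restricts $y$ to a half-line, so $I_h$ is empty or an interval that is open on the left and closed on the right. The search maintains $\Phi_{h^-}\ge y>\Phi_{h^+}$. Thus $|I_h|\le\mathcal E_h(f,\pi)$ whenever $I_h$ is nonempty, and $\sum_h|I_h|=\Delta$.

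Order these lengths as $p_1\ge\dots\ge p_H$. Grouping the indices into blocks $[j,2j)$ gives $\Delta\le\sum_j jp_j$, where $j$ ranges over the $\lambda$ dyadic scales. Let $j^\star$ be the smallest scale maximizing $jp_j$. Then
$$
\text{at least }j^\star\text{ steps satisfy }|I_h|\ge\Delta/(\lambda j^\star).\tag{5}
$$
If $\Delta\le0$, set $j^\star=1$.

In round $k$, let $Y_k=j_k^\star\,\mathbf 1\{j_k=j_k^\star\}$. The scale $j_k^\star$ is determined before $j_k$ is drawn. Conditionally on the past, $Y_k$ therefore has mean at least $1/2$, and $j_k$ has mean at most $\lambda$. Both lie in $[0,H]$.

## B Auxiliary Lemmas

Call a function $Z$ of a trajectory *regular* if $|Z|\le4$ and $Z$ is $4$-Lipschitz in the reward vector for the $\ell_1$ norm. The functions $f_h(x_h)-G_h$, $Z_h^g$, $\delta_h^g$, $(\delta_h^g)^2$ and $\delta_h^g-\delta_h^{\bar g}$ are regular.

**Lemma B.1 (Batch concentration).** *Fix a deterministic Markov policy $\pi$ and a regular $Z$. Let $\widehat Z$ be a local or pooled average based on $n$ trajectories in total. For an absolute constant $C$ and any $\iota>0$, with probability at least $1-2e^{-\iota}$,*
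$$
|\widehat Z-\mathbb E_\pi Z|\le C\Bigl(\sqrt{\mathbb E_\pi[Z^2]\,\iota/n}+\iota/n+\zeta\Bigr).
$$
*Moreover, $|V_{m,1}^\pi(x_1)-V_1^\pi(x_1)|\le2\zeta$ for every $m$.*

*Proof.* Couple a trajectory of agent $m$ with a reference trajectory, one transition at a time. With probability at least $1-H\xi$, all states and actions agree, and then the reward vectors differ by at most $\xi$ in $\ell_1$. This proves the second claim. It also shows that the first two moments of $Z$ differ between the two MDPs by $\mathcal O(\zeta)$. Apply Bernstein's inequality to the $n$ independent trajectories, use $\sqrt{\zeta\iota/n}\le\zeta+\iota/n$, and add the rounding error, which is at most $1/T\le\zeta$. ∎

**Lemma B.2.** *Let $X_k\in[0,H]$ be adapted, with conditional means $\mu_k$. Each of the following holds with probability at least $1-e^{-L}$, simultaneously for all $n$:*
$$
\text{(a)}\ \sum_{k\le n}X_k\le2\sum_{k\le n}\mu_k+HL,\qquad \text{(b)}\ \sum_{k\le n}\mu_k\le2\sum_{k\le n}X_k+2HL .
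$$

*Proof.* For $z\in[0,1]$, we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\exp(\sum_k(X_k-2\mu_k)/H)$ and $\exp(\sum_k(\mu_k/2-X_k)/H)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma B.3** (cf. Jin et al., 2021). *Bellman rank at most $d_0$, where $d_0\ge1$, implies Bellman eluder dimension $\mathcal O(d_0\log(d_0T))$.*

*Proof.* Fix $h$, and choose rows of the Bellman error matrix that form a basis of its row space with maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $\mathcal E_h(g,\pi)=\langle\psi(\pi),\omega(g)\rangle$ in $\mathbb R^{d_0}$, with $\|\psi\|^2\le d_0$ and $\|\omega\|^2\le4d_0$.

For a sequence as in Definition 1, put $\Lambda_i=\frac{\epsilon'^2}{4d_0}I+\sum_{i'<i}\psi(\pi^{i'})\psi(\pi^{i'})^\top$. Then $\|\omega(g^i)\|_{\Lambda_i}^2\le2\epsilon'^2$, so $\|\psi(\pi^i)\|_{\Lambda_i^{-1}}^2>1/2$. Therefore
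$$
(3/2)^n\le\det\Lambda_{n+1}/\det\Lambda_1\le(1+4d_0nT^2)^{d_0},
$$
which gives the claim. ∎

**Lemma B.4 (Agreement).** *Suppose that $\|S_m-S\|_\infty\le\gamma$ for all $m$ and that $\mathcal L_0\ne\emptyset$. With probability at least $1-e^{-L}$, agent 1 finds a message in $\mathrm{Announce}(\mathcal B)$. Whenever it does, all agents output the same $g\in\mathcal B$, and $S(g)\le2$.*

*Proof.* The case $\kappa=1$ is immediate, so let $\kappa=\ell$. A suitable $i$ exists, since otherwise $|\mathcal L_\ell|>2^\ell\ge|\mathcal F|$. Choose $q$ such that $z=2^{-q}|\mathcal L_{i+1}|\in(1/4,1/2]$. Each set $\mathcal R_{q,n}$ is suitable with probability
$$
|\mathcal L_i|\,2^{-q}(1-2^{-q})^{|\mathcal L_{i+1}|-1}\ge z(1-z)/2\ge3/32 .
$$
All $\lceil11L\rceil$ trials fail with probability at most $e^{-L}$.

Since $\|S_m-S_1\|_\infty\le2\gamma$, the set $\{g\in\mathcal B:S_m(g)\le1+(4i+2)\gamma\}$ lies between $\mathcal L_i$ and $\mathcal L_{i+1}$. Every agent thus outputs the isolated element, and it satisfies $S(g)\le1+(4i+1)\gamma\le2$. ∎

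## C Proof of Theorems 1 and 2

### C.1 Supporting Lemmas

Let $\mathcal C$ be the event that none of the following failures occurs.

- In a completed batch, the bound of Lemma B.1 with $\iota=L$ fails for a pooled average of $f_h(x_h)-G_h$ or, in a measurement batch, of $\delta_h^{\bar g}$. This includes averages that are never requested.
- In a completed batch, that bound with $\iota=\ell+L$ fails for a local average. The relevant functions are $Z_h^g$ in a test batch, and $\delta_h^g-\delta_h^{\bar g}$ and $(\delta_h^{\bar g})^2$ in a measurement batch.
- Agent 1 finds no message in a call to Announce.
- Lemma B.2(a) fails for $(j_k)$, or Lemma B.2(b) fails for $(Y_k)$.

Lemmas C.1 and C.2 below are deterministic and hold up to the first failure. Until then, the agents agree on $f$ and $\bar g$, and all parameters of a batch are fixed before it starts. We may therefore apply Appendix B conditionally on the past. There are at most $T$ batches and $2T$ announcements, so
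$$
\mathbb P(\mathcal C^c)\le(8MHT+2T+2)e^{-L}\le p .
$$
All remaining statements in this appendix are made on $\mathcal C$.

**Lemma C.1 (Accuracy of the estimates).** *In every completed test batch, for all $m,h,g$:*

(a) $|\mathrm{Pool}(f_1(x_1)-G_1)-\Delta|\le\varepsilon$.

(b) $|\widehat{\mathbb E}_m[Z_h^g]-D_h(g)|\le\frac{\gamma}{10}(D_h(g)+\varepsilon)$.

*In every completed measurement batch, write $\nu_h=\mathbb E_\pi[(\delta_h^{\bar g})^2]$. For all $m,h,g$:*

(c) *If $j\le d$, then* $|\mathrm{Pool}(f_h(x_h)-G_h)-\Phi_h|\le\theta/4$.

(d) $|\widehat{\mathbb E}_1[(\delta_h^{\bar g})^2]-\nu_h|\le(\nu_h+w)/2$.

(e) *If $\nu_h\le5w$, then* $|\mathrm{Pool}(\delta_h^{\bar g})-\mathcal E_h(\bar g,\pi)|\le s/4$.

(f) *If $\mathbb E_\pi[(\delta_h^g-\delta_h^{\bar g})^2]\le1792\varepsilon$, then* $|(\widehat{\mathbb E}_m-\mathbb E_\pi)[\delta_h^g-\delta_h^{\bar g}]|\le\gamma s$.

**Lemma C.2 (Optimism and localization).**

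(i) *At all times, $\|S_m-S\|_\infty\le\gamma$ for every $m$, and $S(f^\star)\le1/2$. Each announcement returns a common $g$ with $S(g)\le2$.*

(ii) *In every round, $V_1^\star(x_1)-V_1^\pi(x_1)\le\Delta+2\zeta$. If the test loop reaches $\varepsilon$, then $\Delta\le6\varepsilon$. If it exits to localization at $\varepsilon$, then also $\Delta\ge\varepsilon$.*

(iii) *After localization, every $g$ with $S(g)<3$ satisfies $\mathbb E_\pi[(\delta_h^g-\delta_h^\pi)^2]\le448\varepsilon$ for all $h$.*

(iv) *For every $h\in\mathcal H$, $|b_h-\mathcal E_h(\bar g,\pi)|\le s/4$.*

Call a step $h$ *productive* in a completed round if $h\in\mathcal H$ and $\mathcal E_h(f,\pi)\ge\theta$.

**Lemma C.3 (Progress).** *A completed round $k$ has at least $Y_k/2$ productive steps. The total number of productive steps over all rounds is at most $dH\log_2T$.*

Give each test batch weight one and each measurement batch weight $j$. Let $W$ be the total weight of all batches started, and let $K$ be the number of rounds started.

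**Lemma C.4 (Number of rounds).** *$K=\mathcal O(dHL)$ and $W=\mathcal O(dHL^2)$.*

### C.2 Proof of the Theorems

By Lemmas B.1 and C.2(ii), every episode of agent $m$ satisfies
$$
V_{m,1}^\star(x_1)-V_{m,1}^\pi(x_1)\le\Delta+6\zeta .
$$
In a batch with accuracy $\varepsilon$, we have $\Delta\le6\varepsilon$. After a commitment, we have $\Delta\le6\varepsilon_{\min}$.

Consider a batch of weight $j$, possibly unfinished, containing $n$ episodes summed over agents. By the definition of $t(\varepsilon)$,
$$
n\le j\alpha/\varepsilon^2+2jM\beta/\varepsilon .
$$
Multiplying by $n\varepsilon^2$ gives $(n\varepsilon)^2\le j\alpha n+2jM\beta\,(n\varepsilon)$, and hence
$$
n\varepsilon\le\sqrt{j\alpha n}+2jM\beta .
$$
Sum over batches and apply the Cauchy–Schwarz inequality, using $\sum n\le MT$ and $\sum j=W$:
$$
\frac{\mathrm{Regret}(T)}{H}\le6\sqrt{\alpha WMT}+12M\beta W+6(\varepsilon_{\min}+\zeta)MT .\tag{6}
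$$
Since $\lambda=\mathcal O(L)$ and $\zeta MT=M+H\xi MT$, substituting Lemma C.4 into (6) yields
$$
\mathrm{Regret}(T)=\mathcal O\Bigl(d\sqrt{H^3MTL^5}+Md^2H^3\kappa^2(\ell+L)L^4+\kappa\sqrt d\,H^3\xi MTL\Bigr).\tag{7}
$$
This proves Theorem 2, and $\xi=0$ gives Theorem 1. ∎

### C.3 Proof of Supporting Lemmas

#### C.3.1 Proof of Lemma C.1

We use the bound of Lemma B.1 in each case. The constants hidden in $\mathcal O$ here do not depend on $c_0$, so every claim follows by taking $c_0$ large.

In a test batch, a pooled average has $\iota/n\le\varepsilon^2/c_0$, and a local average has $\iota/n\le16\gamma^2\varepsilon/c_0$. Also, $\varepsilon\ge\varepsilon_{\min}$ gives $\zeta\le4\gamma\varepsilon/c_0$. The error in (a) is therefore $\mathcal O(\varepsilon/\sqrt{c_0})$. By (3), the error in (b) is
$$
\mathcal O\bigl(\gamma\sqrt{D_h(g)\varepsilon/c_0}+\gamma\varepsilon/c_0\bigr)=\mathcal O\bigl(\gamma(D_h(g)+\varepsilon)/\sqrt{c_0}\bigr).
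$$

In a measurement batch, put $u=(\ell+L)/(j\,t(\varepsilon))$ and $\bar u=L/(Mj\,t(\varepsilon))\le u$. These are the local and pooled values of $\iota/n$. Since $j\le H$ and $\gamma s=\varepsilon/(16\kappa\lambda j\sqrt d)$, the parameter choices give
$$
u\le\frac{\varepsilon}{c_0},\qquad u\le\sqrt{\varepsilon u}\le\frac{16\gamma s}{\sqrt{c_0}},\qquad \frac{\bar u}{j}\le\frac{16s^2}{c_0},\qquad \zeta\le\frac{16\gamma s}{c_0}.
$$

- For (c), $j\le d$ implies $\bar u\le\theta^2/c_0$. The error is $\mathcal O(\theta/\sqrt{c_0})$.
- For (d), $\mathbb E_\pi[(\delta_h^{\bar g})^4]\le4\nu_h$. The error is $\mathcal O(\sqrt{\nu_hu}+u+\zeta)=\mathcal O((\nu_h+\varepsilon)/\sqrt{c_0})$.
- For (e), $w\bar u\le\bar u/j+900\varepsilon u=\mathcal O(s^2/c_0)$. The error is $\mathcal O(s/\sqrt{c_0})$.
- For (f), the error is $\mathcal O(\sqrt{\varepsilon u}+u+\zeta)=\mathcal O(\gamma s/\sqrt{c_0})$. ∎

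#### C.3.2 Proof of Lemma C.2

Claim (i) holds initially. We assume it at the start of a round and follow the steps of that round.

**Selection and test.** We have $S_1(f^\star)\le1/2+\gamma\le1$. Hence $v\ge V_1^\star(x_1)-2\zeta$, and Lemma B.4 applies. Since $f_1(x_1)\ge v$, the first claim in (ii) follows.

At $\varepsilon=1/2$, we have $\Delta\le1\le6\varepsilon$. Any later value $\varepsilon$ is reached only if the preceding estimate was below $4\varepsilon$. By Lemma C.1(a), that estimate had error at most $2\varepsilon$, so $\Delta\le6\varepsilon$. On exit, the same lemma gives $\Delta\ge2\varepsilon-\varepsilon$. This proves (ii).

**Localization preserves $f^\star$.** The performance difference identity gives
$$
\mathbb E_\pi[V_h^\star(x_h)-V_h^\pi(x_h)]=\sum_{i\ge h}\mathbb E_\pi[V_i^\star(x_i)-Q_i^\star(x_i,a_i)]\le V_1^\star(x_1)-V_1^\pi(x_1)\le6\varepsilon+2\zeta,
$$
because all summands are nonnegative. Along a trajectory of $\pi$,
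$$
V_h^\pi(x_h)\le Q_h^\star(x_h,a_h)\le V_h^\star(x_h).
$$
Each of the two differences in $D_h(f^\star)$ thus has absolute value at most $V_h^\star(x_h)-V_h^\pi(x_h)+\zeta$, and also at most one. Consequently,
$$
\min_{g'}D_h(g')\le D_h(f^\star)\le2(6\varepsilon+3\zeta)\le16\varepsilon .\tag{8}
$$
The ideal localization criterion of $f^\star$ is therefore at most $1/2$.

**Localization keeps the scores close.** Fix $h,g,m$. Let $c_m$ be the value of (1), and let $c$ be its ideal counterpart. Replacing $\mathrm{loss}_h^g$ by $Z_h^g$ leaves (1) unchanged. By Lemma C.1(b) and (8), the empirical and ideal minima differ by at most $17\gamma\varepsilon/10$. Since $D_h(g)\le32\varepsilon c+16\varepsilon$,
$$
|c_m-c|\le\frac{\gamma}{10}\cdot\frac{D_h(g)+18\varepsilon}{32\varepsilon}\le\frac{\gamma}{10}(c+2).
$$
If $c\le3$, this is at most $\gamma/2$. If $c>3$, it implies $c_m\ge3-\gamma/2$. The two criteria, truncated at $3$, thus differ by at most $\gamma$, and (i) is preserved. Lemma B.4 now gives a common reference with $S(\bar g)\le2$.

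If $S(g)<3$, then (8) gives $D_h(g)\le112\varepsilon$ for all $h$. Therefore
$$
\mathbb E_\pi[(\delta_h^g-\delta_h^\pi)^2]\le2D_h(g)+2D_{h+1}(g)\le448\varepsilon,
$$
which is (iii).

**Elimination.** For $h\in\mathcal H$, Lemma C.1(d) gives $\nu_h\le5w$. Lemma C.1(e) then gives (iv). Since $|\mathcal E_h(f^\star,\pi)|\le2/T\le s/4$, the ideal elimination criterion of $f^\star$ is at most $1/2$.

Suppose that $S(g)<3$ after localization. Applying (iii) to $g$ and $\bar g$ gives $\mathbb E_\pi[(\delta_h^g-\delta_h^{\bar g})^2]\le1792\varepsilon$. By Lemma C.1(f), criterion (2) is within $\gamma$ of its ideal counterpart. If instead $S(g)=3$, then $S_m(g)\ge3-\gamma$ already, and neither score can decrease or exceed $3$. In both cases (i) is preserved. ∎

#### C.3.3 Proof of Lemma C.3

**Productive steps in one round.** There is nothing to prove unless $j=j^\star$. In that case, (5) and $\Delta\ge\varepsilon$ provide $j$ steps with
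$$
\mathcal E_h(f,\pi)\ge|I_h|\ge\theta .
$$

Each of these steps is a candidate. This is immediate if $j>d$, so suppose that $j\le d$. The interval $I_h\subseteq(0,6\varepsilon]$ contains $[y-\theta/4,y+\theta/4]$ for some multiple $y$ of $\theta/2$. Every step $h'$ queried on the exact search path to $h$ then satisfies $\Phi_{h'}\ge y+\theta/4$ or $\Phi_{h'}<y-\theta/4$. By Lemma C.1(c), the actual search at $y$ makes the same comparisons and returns $h$.

By (4), fewer than $j/2$ steps have $\sigma_h^2>1/(2j)$. For every other step, Lemma C.2(iii) gives
$$
\nu_h\le2\sigma_h^2+896\varepsilon\le w .
$$
Lemma C.1(d) then gives $\widehat{\mathbb E}_1[(\delta_h^{\bar g})^2]\le2w$. Thus at least $j/2$ of our $j$ steps belong to $\mathcal H$ and are productive.

**Productive steps in total.** In a completed round, $\varepsilon/j$ is a power of two in $[1/T,1/2]$, and $s\ge\zeta\ge1/T$. In particular, $s$ takes at most $\log_2T$ values.

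Fix $h$ and a value of $s$. Suppose that $h$ is productive in $d+1$ rounds with this value. Let $f^1,\dots,f^{d+1}$ be their hypotheses in chronological order, and let $\pi^1,\dots,\pi^{d+1}$ be their policies. When $f^i$ was announced, its ideal score was at most $2$. The earlier elimination criteria and Lemma C.2(iv) therefore give
$$
|\mathcal E_h(f^i,\pi^{i'})|\le2s+s/4\le3s\qquad\text{for all }i'<i .
$$
On the other hand, $\mathcal E_h(f^i,\pi^i)\ge\theta=4\sqrt d\,s$. This is a sequence of length $d+1$ as in Definition 1, with $\epsilon'=3\sqrt d\,s$, contradicting Assumption 1. Summing over $h$ and $s$ completes the proof. ∎

#### C.3.4 Proof of Lemma C.4

The first $K-1$ rounds are completed, so Lemma C.3 gives $\sum_{k<K}Y_k\le2dH\log_2T$. By Lemma B.2(b),
$$
(K-1)/2\le4dH\log_2T+2HL .
$$
Each round starts at most $\log_2T$ test batches. By Lemma B.2(a),
$$
W\le K\log_2T+2\lambda K+HL=\mathcal O(dHL^2).\qquad∎
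$$

## D Proof of Theorem 3

Work on $\mathcal C$. A rounded average, a step index or a scale takes $\mathcal O(L)$ bits. We count such items on the link of one agent in one round.

Selection and testing use $\mathcal O(\log T)$ items. If $j\le d$, there are $12\lambda j$ searches, each of depth at most $\lambda$, so steps 5 and 6 use $\mathcal O(\lambda^2j)$ items. If $j>d$, those steps use $\mathcal O(H)=\mathcal O(Hj/d)$ items. By Lemma C.4, the total over all rounds is
$$
\mathcal O\bigl(K\log T+(\lambda^2+H/d)W\bigr)=\mathcal O(dHL^4+H^2L^2)
$$
items.

There are also at most $2K$ announcements. Each takes $\mathcal O(\log(\ell L))$ bits when $\kappa=\ell$, and $\ell$ bits when $\kappa=1$. Multiplying by $M$ gives the stated costs. The searches run in parallel, so a round needs $\mathcal O(\log T+\lambda)$ sequential exchanges, and the whole run needs $\mathcal O(dHL^2)$. ∎

## E Proof of Theorem 4

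We use unscaled rewards in $[0,1]$. Put
$$
n_0=\lfloor(d-3)/2\rfloor,\qquad H_0=\lfloor H/3\rfloor,\qquad D=n_0H_0\ge dH/30,\qquad \eta=\tfrac18\sqrt{D/T}.
$$

**The instances.** There is an initial waiting state, $n_0$ decision states, and two absorbing states called good and bad. At step $h\le H_0$, regardless of the action, the waiting state moves to a uniformly chosen decision state $i$ with probability $1/(H_0-h+1)$. Each episode thus visits one uniformly random cell $(h,i)$ among $D$ cells.

In that cell, action $a\in\{\pm1\}$ leads to the good state with probability $1/2+\eta a\vartheta_{h,i}$, and otherwise to the bad state. The good state pays one in each of the last $H_0$ steps. All other rewards are zero. Since $2H_0+1\le H$, absorption occurs by the first paying step, so a wrong action costs $2\eta H_0$.

With $2n_0+3\le d$ one-hot features, these are linear MDPs. Draw $\vartheta$ uniformly from $\{\pm1\}^D$.

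**The information available to an agent.** Let $B_m$ be the expected number of bits on agent $m$'s link before its last episode. Record each such bit together with its direction and the episode that it precedes. This record is a string over at most $4T$ symbols. Appending an end symbol gives a prefix code, so its entropy is at most $(B_m+1)\log(4T+1)$.

The agent's view consists of its private and shared randomness, this record, and its own trajectories. Let $\mathcal I_m$ be the mutual information between the view and $\vartheta$, and expand it chronologically by the chain rule. The randomness contributes zero, and the messages contribute at most the entropy of the record. Each trajectory contributes at most its divergence from the instance with $\eta=0$, which is
$$
\mathrm{KL}\bigl(\mathrm{Ber}(1/2+\eta)\,\|\,\mathrm{Ber}(1/2)\bigr)\le4\eta^2 .
$$
Hence $\mathcal I_m\le(B_m+1)\log(4T+1)+D/16$. For sufficiently small $c$, the communication budget implies $\frac1M\sum_m\mathcal I_m\le D/8$.

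**From information to regret.** Before each episode, the agent's view determines which action it would take in every cell. Let $e_{h,i}$ be the probability that this action differs from $\vartheta_{h,i}$. The coordinates of $\vartheta$ are independent, so Fano's and Pinsker's inequalities give
$$
\sum_{h,i}2(1/2-e_{h,i})^2\le\mathcal I_m .
$$
By the Cauchy–Schwarz inequality, the error probability averaged over cells and agents is at least $1/4$ in every episode. The expected regret, averaged over $\vartheta$, is therefore at least
$$
MT\cdot\tfrac14\cdot2\eta H_0=\tfrac1{16}MH_0\sqrt{DT}=\Omega\bigl(M\sqrt{dH^3T}\bigr).
$$
Some $\vartheta$ attains at least this average. ∎
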